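# Collusion and entry in a sequential search market: the asymmetric equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Tullio and Puleio (2021) study the discount factor at which $N$ firms sustain the monopoly price in the unit-demand Stahl market by threatening to revert to its symmetric equilibrium. This paper asks to which other one-shot equilibria they could revert. We find all equilibria when each imperfectly informed buyer receives a free quote from her local firm and chooses where to search next. With three or more firms they form a continuum, over which profits can vary, and the least grim-trigger critical discount factor has a closed form. At a suitable share of shoppers, it is bounded away from one uniformly in $N$. If search is cheap, there are shares of shoppers at which a single entrant lowers it from at least one half to nearly zero. If the order of search is random instead, no equilibrium without active search punishes more harshly than the symmetric one. Section 1 presents the question, and Sections 2 and 3 treat the two search protocols.

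## 1 Introduction

Petrikaite (2016) showed that, in a duopoly with costly sequential search, grim-trigger collusion is easiest at an intermediate level of transparency. De Tullio and Puleio (2021) extended this conclusion to $N$ firms. Their market is the unit-demand version of Stahl (1989), studied by Janssen et al (2005).

There are $N\ge2$ firms with zero costs, which simultaneously set prices in $[0,v]$, and a unit mass of buyers with valuation $v$. A share $\lambda\in(0,1)$ of the buyers are *shoppers*, who see all prices. Each of the others sees the price of her *local* firm for free and pays $s\in(0,v)$ for every further quote, with free recall. Each firm is local to a mass $(1-\lambda)/N$ of buyers. Everyone buys at the lowest price she has seen.

We measure masses and profits in units of $(1-\lambda)/N$, and write
$$k=\frac{N\lambda}{1-\lambda},\qquad \sigma=\frac sv .$$
Each firm then has a unit mass of local buyers, and the shoppers have mass $k$.

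In the repeated game past prices are public and buyers live for one period. Collusion at $v$ yields $\pi^c=v(1+k/N)$, and undercutting yields up to $\pi^d=v(1+k)$. Permanent reversion to a one-shot equilibrium with profit $\pi$ therefore sustains collusion if and only if the discount factor is at least
$$\frac{\pi^d-\pi^c}{\pi^d-\pi}=\frac{N-1}{N}\cdot\frac{k}{1+k-\pi/v}. \tag{1}$$
In the symmetric equilibrium $\pi=\min\{v,p^*\}$, where
$$p^*=\frac{s}{1-G},\qquad G=\int_0^1\frac{dy}{1+ky^{N-1}} .$$
Let $\delta^*$ be the corresponding value of (1), and let $\hat\lambda$ be the share at which $p^*=v$. De Tullio and Puleio prove that $\delta^*$ first falls and then rises on $(\hat\lambda,1)$.

The step from two firms to $N$ raises a further question: *which one-shot equilibrium should the firms revert to?* In the model of Varian (1980), where uninformed buyers cannot search, Baye et al (1992) found a continuum of equilibria as soon as $N\ge3$. All of them give the same profit, so the choice is irrelevant to (1). Here the highest price that buyers accept depends on the equilibrium, and so may profits.

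The answer depends on the order of search, which plays no role in a symmetric equilibrium. In Section 2 buyers choose which firm to ask next. We determine every equilibrium (Proposition 5) and show that the values of (1) fill the interval $[\underline\delta,\delta^*]$, where
$$\underline\delta=\frac{N-1}{N}\cdot\frac{k}{1+k-\min\left\{1,\ \dfrac{\sigma k}{k-\ln(1+k)}\right\}} . \tag{2}$$
The symmetric equilibrium is thus the mildest punishment. In the harshest one, two firms compete for the shoppers and the others charge the reservation price. Concentrating the discounts in two firms tells buyers where to look, and this lowers the price that every firm can charge.

The U-shape in $\lambda$ holds for every equilibrium in the family (Proposition 6), but the effects of $N$ change (Propositions 7 and 8):

- The share of shoppers that minimizes $\delta^*$ tends to one as $N$ grows. The share that minimizes $\underline\delta$ decreases to zero.
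- The minimum of $\delta^*$ over $\lambda$ tends to one. That of $\underline\delta$ stays below a constant smaller than $\min\{1,8s/v\}$.
- At a fixed $\lambda$, entry always raises $\delta^*$. When search is cheap, it can sharply lower $\underline\delta$.

In Section 3 the order is random. There the only other possible value of (1) is $(N-1)/N$, among equilibria in which nobody pays for a quote. Throughout, we consider only punishments by reversion to one-shot equilibria.

The shape of our equilibrium strategies is due to Baye et al (1992). Kuniavsky (2012, 2013) obtained it in Stahl's model under the assumption that buyers use a reserve price, and Kuniavsky (2014) gives a condition on their behaviour under which such a price exists. Astorne-Figari and Yankelevich (2014) study a duopoly with unequal numbers of local buyers. In Section 2 a common reservation price and the absence of active search are conclusions rather than assumptions. To our knowledge this classification, the range of profits and the consequences for collusion are new.

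## 2 The directed case

An *equilibrium* consists of independent price distributions $F_1,\dots,F_N$ and a search rule. Each $F_i$ is a best response. The rule is optimal after every history, given the belief that unvisited firms follow their distributions. Indifferences may be resolved in any way. We write $\pi_i$ for the profit of firm $i$, and
$$T_i(p)=\Pr(p_i\ge p),\qquad W_i(p)=\prod_{j\ne i}T_j(p),\qquad M(p)=\min_j T_j(p).$$
These functions are left-continuous.

Define the *index* $z_j$ of firm $j$ by
$$E(z_j-p_j)^+=\int_0^{z_j}F_j(p)\,dp=s .$$
Clearly $z_j\ge s$ and $\Pr(p_j<z_j)>0$. Let $m$ be the best price a buyer holds, and $z$ the least index among the firms she has not visited. The optimal rules are those of Weitzman (1979): *stop if $m<z$, continue if $m>z$, and when continuing visit a firm of index $z$.*

No other rule is optimal, as the accounting of Kleinberg et al (2016) shows. The decision to visit $j$ is independent of $p_j$, so the cost $s$ of the visit may be replaced in expectation by $(z_j-p_j)^+$. The remaining outlay is then at least $\min\{m,\min_j\max(p_j,z_j)\}$, where $j$ ranges over unvisited firms. Weitzman's rules attain this bound. Any other move exceeds it on the event that $p_j<z_j$ for all unvisited $j$, which has positive probability.

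### 2.1 Constructing the equilibria

Let $A$ be the set of vectors $a$ with $0=a_1=a_2\le a_3\le\dots\le a_N\le1$. For $a\in A$ put
$$w_a(y)=\prod_{j=2}^N\max\{y,a_j\},\qquad S_a(k)=\int_0^1\frac{k\,w_a(y)}{1+k\,w_a(y)}\,dy,\qquad \rho_a=\min\Big\{v,\frac{s}{S_a(k)}\Big\}.$$
The function $w_a$ increases strictly and continuously from $0$ to $1$ on $[0,1]$.

Given a cap $\rho\in(0,v]$, define the profile $F^{a,\rho}$ as follows. Firm $j$ draws $Y_j$ uniformly from $[0,1]$. It charges $\rho$ if $Y_j\le a_j$, and otherwise charges $P(Y_j)$, where
$$P(y)=\frac{\rho}{1+k\,w_a(y)} .$$
For $a=0$ we have $S_0=1-G$, and $F^{0,\rho_0}$ is the symmetric equilibrium.

*Proposition 1. For every $a\in A$, the profile $F^{a,\rho_a}$ is an equilibrium in which each firm earns $\rho_a$.*

*Proof.* Write $\rho=\rho_a$. We have $E(\rho-p_1)=\rho S_a\le s$, with equality if $\rho<v$. Since $F_j\le F_1=F_2$, all indices are at least $\rho$, and $z_1=z_2=\rho$ if $\rho<v$. Let buyers stop when indifferent. Then nobody searches at a price up to $\rho$.

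For $y\in(0,1]$ we have $T_j(P(y))=\max\{y,a_j\}$. At the price $P(y)$, firm $j$ therefore earns
$$P(y)\Big(1+k\,w_a(y)\,\frac{y}{\max\{y,a_j\}}\Big)\le\rho,$$
with equality if $y\ge a_j$. At the price $\rho$ it is almost surely undercut by firm 1 or firm 2, so it earns $\rho$. A price below $P(1)=\rho/(1+k)$ earns less.

A price above $\rho$ is possible only if $\rho<v$. In that case some rival has index $\rho$, so the local buyers search and find a lower price. The firm sells nothing. ∎

It matters that the source of the free quote is given. Buyers who could choose it would avoid the firms with $a_j>0$, as Baye et al (1992) observed for Varian's model.

### 2.2 Excluding the other profiles

Fix any equilibrium. A priori the local buyers of different firms have different reservation prices, and some of them may search. We first dispose of ties.

Say that a shopper is *available* to firm $i$ at the price $p$ if no rival charges less than $p$. Say that a non-shopper is available if three conditions hold:

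- she reaches firm $i$;
- she has seen no price below $p$ before;
- no firm that she has not yet visited has both its index and its price below $p$.

Whether and how she reaches $i$ does not depend on $p$. Let $D_i(p)$ be the expected mass of available buyers.

*Proposition 2. We have $pD_i(p)\le\pi_i$ on $[0,v]$, with equality for $F_i$-almost every $p$. Almost surely, no buyer ends with two lowest quotes, and no buyer continues to search when indifferent.*

*Proof.* A buyer available at $p$ would buy from $i$ at any price $q<p$. This is clear for a shopper. A non-shopper who has seen $q$ visits only firms of index at most $q$, and these charge at least $p$. Letting $q\uparrow p$ gives $pD_i(p)\le\pi_i$.

Conversely, a buyer who ends with $p_i$ as a lowest quote is available to $i$ at $p_i$. Otherwise she would have seen a lower price already, or would have searched until she found one. Sales are therefore at most $D_i(p_i)$. It follows that equality holds almost everywhere, and that almost every available buyer buys from $i$.

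A buyer with two lowest quotes is available to two firms and buys from only one. A buyer who holds $p_i$ and is indifferent about continuing is available to $i$, and if she continues she finds a lower price with positive probability. Both events must therefore be null. ∎

In particular $\pi_i\ge sD_i(s)\ge s$. Let $\bar p$ be the largest point in the union of the supports.

*Proposition 3. At most one firm has an index below $\bar p$.*

*Proof.* Let $L=\{j:z_j<\bar p\}$, and suppose that $|L|\ge2$. Take a firm $i$ whose support contains $\bar p$, and any $j\in L\setminus\{i\}$. At a price $p>z_j$, a buyer is available to $i$ only if $p_j\ge p$. Hence
$$s\le\pi_i\le v(N+k)\,T_j(p)$$
for $F_i$-almost every $p>z_j$. By left-continuity, $j$ has an atom at $\bar p$.

Repeating the argument with $j$ in place of $i$ shows that every member of $L$ has such an atom. With positive probability they all charge $\bar p$. Their local buyers then visit all of $L$, stop, and end with a tie. This contradicts Proposition 2. ∎

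Label the firms so that $z_1$ is the least index, and put $\rho=\min\{v,z_1\}$. By Propositions 2 and 3, paid visits go only to firm 1, and only from buyers holding a price above $z_1$. Therefore
$$p\,\big(n_i+kW_i(p)\big)\le\pi_i\ \text{ on }[0,\rho],\quad\text{with equality for $F_i$-almost every }p\le\rho, \tag{3}$$
where $n_1=1+\sum_{j\neq1}\Pr(p_j>z_1)$ and $n_j=1$ for $j\ne1$.

Moreover, some firm has mass below $\rho$. If $\rho=z_1$, firm 1 does. If $\rho=v$, the alternative would be a tie at $v$.

Call $p\le\rho$ a *best price* of $i$ if equality holds in (3). Call a firm *fully active* if it has mass in $[x,\rho)$ for every $x<\rho$. Let $\ell_i$ be the least point of the support of $F_i$. The next proposition is stated so that it can be used again in Section 3.

*Proposition 4. Suppose that a profile satisfies (3) for some $\rho\in(0,v]$ and some numbers $n_i\ge1$. Suppose also that the lowest price is almost surely charged by one firm only, and that some firm has mass below $\rho$. Then:*

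*(i) At least two firms are fully active, and $M>0$ on $[0,\rho)$.*

*(ii) If $\ell_i<\rho$, then $\pi_j-n_j\ell_i\ge\pi_i-n_i\ell_i$ for all $j$.*

*(iii) If $n_j=1$ and $j$ has mass in $[x,\rho)$, then $T_j(x)=M(x)$. Hence $T_j=\max\{M,T_j(\rho)\}$ on $[0,\rho]$ whenever $n_j=1$.*

*(iv) If all $n_j=1$ and no price exceeds $\rho$, then up to relabelling the profile is $F^{a,\rho}$ for some $a\in A$.*

*Proof.* (i) Let $b$ be the supremum of the points $x$ such that some firm has mass in $[x,\rho)$, and suppose that $b<\rho$. If a firm $i$ has an atom at $b$, the absence of ties gives $W_i(b)=W_i(\rho)$. If no firm has an atom at $b$, some firm $i$ has best prices increasing to $b$, and again $W_i(b)=W_i(\rho)$. In both cases $b$ is a best price of $i$, so (3) fails at $\rho$.

Thus some firm $i$ is fully active. The function $W_i$ cannot be constant on any interval $[x,\rho]$, since $i$ would then have no best price in $[x,\rho)$. So $W_i$ is positive below $\rho$, and a second firm is fully active. Since $T_i$ is also positive below $\rho$, so is $M$.

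(ii) Choose best prices $p$ of $i$ with $p\to\ell_i$ and $T_i(p)\to1$. For $j\ne i$ we have $W_j\ge T_iW_i$, so
$$\pi_j-n_jp\ \ge\ kpW_j(p)\ \ge\ T_i(p)\,(\pi_i-n_ip).$$
The claim follows in the limit.

(iii) Suppose that $T_i(x)<T_j(x)$ for some $i$. Then $\ell_i<x$. Among the lowest prices that $j$ charges in $[x,\rho)$ there is a best price $p$ with $T_j(p)>T_i(x)\ge T_i(p)$. Using (ii), $p\ge\ell_i$ and $n_i\ge1$, we get
$$kpW_j(p)=\pi_j-p\ \ge\ \pi_i-n_ip\ \ge\ kpW_i(p).$$
Since $M(p)>0$, this means $T_i(p)\ge T_j(p)$, a contradiction. For the last assertion, note that $T_j(x)=T_j(\rho)$ if $j$ has no mass in $[x,\rho)$.

(iv) Relabel so that firms 1 and 2 are fully active. By (iii), $T_1=T_2=M$. If their common distribution had an atom at $x$, then with positive probability both would charge $x$ and nobody would charge less. So it has no atom, and $M(\rho)=0$.

Put $a_j=T_j(\rho)$ and order the other firms so that $a\in A$. By (iii), $T_j=\max\{M,a_j\}$ and $W_1=w_a(M)$ on $[0,\rho]$. Best prices of firm 1 tending to $\rho$ give $\pi_1=\rho$. Hence $p_1=P(M(p_1))$ almost surely, where $M(p_1)$ is uniform on $[0,1]$. This determines $M$, and with it every $T_j$, as in $F^{a,\rho}$. ∎

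We can now complete the classification.

*Proposition 5. Up to relabelling, the equilibrium price profiles are exactly the $F^{a,\rho_a}$ with $a\in A$. In every equilibrium all firms earn $\rho_a$, and almost surely nobody pays for a quote.*

*Proof.* By Proposition 4(i), some firm $j\ne1$ is fully active. Since $n_j=1$, part (iii) gives $F_j\ge F_1$ on $[0,\rho)$.

Suppose that $\bar p>\rho$. Then $\rho=z_1$, and
$$\int_0^{z_1}F_j\ \ge\ \int_0^{z_1}F_1=s .$$
So $z_j\le z_1<\bar p$, contradicting Proposition 3.

Hence no price exceeds $\rho$. By Proposition 2 nobody searches, and $n_1=1$. By Proposition 4(iv), the profile is $F^{a,\rho}$ for some $a\in A$.

In this profile the fully active firms have the least index, and their expected discount from $\rho$ is $\rho S_a$. The definition of $\rho$ thus says that $\rho S_a\le s$, with equality if $\rho<v$. Therefore $\rho=\rho_a$. Proposition 1 gives the profits and the converse. ∎

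### 2.3 Comparing the discount factors

Let $\delta_a$ be the value of (1) at $\pi=\rho_a$. For all $a\in A$,
$$y^{N-1}\le w_a(y)\le y .$$
The lower bound is attained at $a=0$. The upper bound is attained at $a=(0,0,1,\dots,1)$, for which $S_a$ and $\rho_a$ become
$$\underline S(k)=1-\frac{\ln(1+k)}{k},\qquad \underline\rho=\min\Big\{v,\frac{s}{\underline S(k)}\Big\}.$$
At a fixed $\lambda$, the cap $\underline\rho$ tends to $s$ as $N$ grows.

*Proposition 6. (i) The critical discount factors of the one-shot equilibria fill the interval $[\underline\delta,\delta^*]$, with $\underline\delta$ given by (2). For $N\ge3$ the interval is nondegenerate exactly when $\underline S(k)>\sigma$, and in particular for all $\lambda\ge\hat\lambda$.*

*(ii) Fix $N$ and $a\in A$. As $\lambda$ increases, $\delta_a$ equals $(N-1)/N$ until $S_a=\sigma$. It then decreases strictly to a unique minimum, after which it increases strictly towards $(N-1)/N$.*

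*Proof.* (i) The map $a\mapsto S_a$ is continuous on the convex set $A$, so its range is $[S_0,\underline S]$. Moreover $S_0<\underline S$ if $N\ge3$. The claim follows from Proposition 5, because (1) is strictly increasing in $\pi$.

(ii) Put $u=1/k$, and let
$$R(u)=S_a(1/u)=\int_0^1\frac{w_a}{u+w_a}\,dy,\qquad \varphi(u)=u-\frac{\sigma u}{R(u)} .$$
Then
$$\delta_a=\frac{N-1}{N}\cdot\frac1{1+\max\{0,\varphi(u)\}} . \tag{4}$$
The function $R$ decreases strictly from $1$ to $0$. So $\varphi$ is positive exactly on an interval $(0,\hat u)$, and it tends to zero at both ends. Finally,
$$\Big(\frac uR\Big)''=\frac{2u(R')^2-R\,(uR)''}{R^3}>0,\qquad\text{since}\qquad (uR)''=-\int_0^1\frac{2w_a^2}{(u+w_a)^3}\,dy<0 .$$
Thus $\varphi$ is strictly concave, and the claim follows from (4). ∎

The case $a=0$ of part (ii) is the result of Petrikaite (2016) and De Tullio and Puleio (2021). Since no firm earns less than $\underline\rho$ in any equilibrium, letting the reversion depend on the date or on the deviator cannot improve on $\underline\delta$.

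To study the role of $N$, write $\underline\delta=\frac{N-1}{N}f(k)$. The function $f(k)=k/(1+k-\underline\rho/v)$ does not depend on $N$. From $\underline S(k)=\int_0^1\frac{ky}{1+ky}\,dy$ we obtain
$$\frac{k}{2(1+k)}<\underline S(k)<\frac k2 .$$
The first inequality gives $1+k-\underline\rho/v>(1+k)(1-2\sigma/k)$, and the second gives $\underline\rho=v$ for $k\le2\sigma$. Hence
$$f(k)=1\ \text{ if }k\le2\sigma,\qquad f(k)<\frac{k^2}{k-2\sigma}\ \text{ if }k>2\sigma . \tag{5}$$

*Proposition 7. (i) There are constants $\kappa>0$ and $c<\min\{1,8\sigma\}$, depending only on $\sigma$, such that $\underline\delta$ is minimized at $\lambda=\kappa/(N+\kappa)$, where it equals $c\,(N-1)/N$.*

*(ii) If $N\sigma\ge1$, then $1-\hat\lambda\le eN(1-\sigma)^{N-1}$, and for every $\lambda$*
$$\delta^*\ \ge\ \frac{N-1}{N}\cdot\frac{1}{1+e(1-\sigma)^N} .$$
*In particular, both the minimizer and the minimum of $\delta^*$ tend to one as $N\to\infty$.*

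*Proof.* (i) By Proposition 6(ii), $f$ has a unique minimizer $\kappa$, and $c=f(\kappa)<1$. By (5), $c\le f(4\sigma)<8\sigma$.

(ii) Let $\hat k$ solve $S_0(\hat k)=\sigma$. Since $S_0(k)<k/N$, we have $\hat k>1$. Then
$$\sigma\le\int_0^1\min\{1,\hat ky^{N-1}\}\,dy=1-\frac{N-1}{N}\,\hat k^{-1/(N-1)} ,$$
so that $1/\hat k\le e(1-\sigma)^{N-1}$. The first bound follows from $1-\hat\lambda=N/(N+\hat k)$. The second follows from (4), because $\varphi(u)\le(1-\sigma)u$ and $\varphi(u)>0$ only for $u<1/\hat k$. The minimizer of $\delta^*$ lies above $\hat\lambda$, which gives the last claim. ∎

For example, take $s/v=0.2$, a value used by De Tullio and Puleio, and $\lambda=1/(N+1)$. Then $k=1$, and (2) gives $\underline\delta<0.742$ for every $N$. At the same parameters $\delta^*=(N-1)/N$ for all $N\ge5$.

It remains to vary $N$ while holding transparency fixed.

*Proposition 8. (i) For fixed $\lambda$ and $\sigma$, $\delta^*$ is strictly increasing in $N$.*

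*(ii) Let $n\ge2$ be an integer and let $\lambda/(1-\lambda)=2\sigma/n$. Then $\underline\delta=(N-1)/N$ for $N\le n$, whereas $\underline\delta<2(n+1)\sigma$ for $N=n+1$.*

*Proof.* (i) Put $t=\lambda/(1-\lambda)$, $g(x)=1/(1+tx)$ and $X_N(y)=Ny^{N-1}$, so that $G=\int_0^1g(X_N)\,dy$. The difference $X_{N+1}-X_N$ has integral zero and changes sign once, from negative to positive, at $y_0=N/(N+1)$. Since $g$ is convex and $X_N$ is increasing,
$$g(X_{N+1})-g(X_N)\ \ge\ g'(X_N)\,(X_{N+1}-X_N)\ \ge\ g'(X_N(y_0))\,(X_{N+1}-X_N).$$
Integrating recovers the known fact that $G$, and hence $\rho_0$, is nondecreasing in $N$. The claim follows from
$$\frac1{\delta^*}=1+\frac{1+t-\rho_0/v}{(N-1)t} .$$

(ii) Here $k=2\sigma N/n$. For $N\le n$, (5) gives $f(k)=1$. For $N=n+1$, it gives $f(k)<2\sigma(n+1)^2/n$, and multiplying by $n/(n+1)$ yields the bound. ∎

Thus, for any number of incumbents, there are markets in which one entrant takes the least grim-trigger critical discount factor from at least $1/2$ to as near zero as we wish. With $s/v=0.02$ and $\lambda=1/51$, a duopoly needs a discount factor of $1/2$. Three firms need $2/3$ if they revert to the symmetric equilibrium, and about $0.109$ if they revert to the harshest one.

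## 3 The random case

Suppose now that a buyer who pays $s$ is sent to a uniformly drawn unvisited firm, whose identity she observes. Everything else is unchanged. The local buyers of a discounting firm now have less to gain from search than those of an expensive one, and this works against asymmetry. The following result is restricted to equilibria without active search. We have not determined whether others exist under this protocol.

*Proposition 9. Under random search, consider an equilibrium in which almost surely nobody pays for a quote. Either it is the symmetric equilibrium, or every firm earns $v$. Its critical discount factor is accordingly $\delta^*$ or $(N-1)/N$.*

*Proof.* Let $V_i(m)$ be the largest expected net gain of a local buyer of $i$ who holds the price $m$ and searches at least once. It is a supremum of convex nondecreasing functions of $m$, with $V_i(0)=-s$ and $V_i(m)\to\infty$. So it has a unique zero $r_i$, which is her reservation price. We shall use the comparison
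$$F_i\ge F_j\ \text{ on }[0,m)\quad\Longrightarrow\quad V_j(m)\ge V_i(m). \tag{6}$$
To see it, couple the two prices so that $\min\{p_i,m\}\le\min\{p_j,m\}$. A local buyer of $j$ can imitate one of $i$: on drawing firm $i$, she simulates the coupled price of $j$ and continues accordingly. She bears the same search costs and pays no higher a price.

Put $\rho_i=\min\{v,r_i\}$ and $\rho=\min_i\rho_i$. Since nobody searches, $p_i\le\rho_i$ almost surely. Any price below $\rho_i$ retains the local buyers, so $\pi_i\ge\rho_i$. The undercutting argument of Proposition 2 gives (3) with all $n_i=1$, and it excludes ties for the lowest price. Some firm has mass below $\rho$: if $\rho=v$ there would otherwise be a tie, and if $\rho<v$ no $V_i$ could otherwise vanish at $\rho$. Hence Proposition 4 applies.

We claim that all the $\rho_i$ are equal. Suppose that $\rho=\rho_h<\rho_j$, so that $r_h=\rho<r_j$. Let $i$ be a fully active firm. Then $T_i(\rho)=M(\rho)$ and $\pi_i=\rho(1+kW_i(\rho))$. By Proposition 4(ii), every firm with mass below $\rho$ has the least profit. There are two cases.

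- If $M(\rho)=0$, then $W_i(\rho)=0$, since a second firm is fully active. Thus $\pi_i=\rho<\pi_j$, so $j$ has no mass below $\rho$ and $T_j(\rho)=1$.
- If $M(\rho)>0$, then $h$ has an atom at $\rho$. Thus $\rho(1+kW_h(\rho))=\pi_h\ge\pi_i$, which gives $T_h(\rho)\le T_i(\rho)=M(\rho)$.

In both cases $T_h(\rho)\le T_j(\rho)$. By Proposition 4(iii), $F_h\ge F_j$ on $[0,\rho)$. Then (6) gives $V_j(\rho)\ge V_h(\rho)=0$, contradicting $r_j>\rho$. This proves the claim.

By Proposition 4(iv) the profile is $F^{a,\rho}$ for some $a\in A$, and each firm earns $\rho$. If $\rho=v$ we are done. Otherwise $V_i(\rho)=0$ for all $i$.

Suppose that $a_N>0$, and let a local buyer of $N$ imitate one of firm 1, coupling the two prices through a common draw $Y$. With positive probability her first visit is to firm 1, the draw satisfies $0<Y<a_N$, and every other firm charges more than $P(Y)$. She then pays strictly less than the buyer she imitates. So $V_N(\rho)>V_1(\rho)$, a contradiction.

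Therefore $a=0$. The firms are identical, the order of search is irrelevant, and $\rho=p^*$. ∎

## References

**Astorne-Figari, C. and Yankelevich, A. (2014)**: *Consumer Search with Asymmetric Price Sampling*, Economics Letters 122, 331-333.

**Baye, M., Kovenock, D. and de Vries, C. (1992)**: *It Takes Two to Tango: Equilibria in a Model of Sales*, Games and Economic Behavior 4, 493-510.

**De Tullio, J. and Puleio, G. (2021)**: *Sustainability of Collusion and Market Transparency in a Sequential Search Market: a Generalization*, arXiv:2105.02094.

**Janssen, M., Moraga-González, J.L. and Wildenbeest, M. (2005)**: *Truly Costly Sequential Search and Oligopolistic Pricing*, International Journal of Industrial Organization 23, 451-466.

**Kleinberg, R., Waggoner, B. and Weyl, E.G. (2016)**: *Descending Price Optimally Coordinates Search*, Proceedings of the ACM Conference on Economics and Computation.

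**Kuniavsky, S. (2012)**: *Consumer Search with Chain Stores*, arXiv:1205.5982.

**Kuniavsky, S. (2013)**: *Asymmetric Equilibria in Stahl Search Model*, Contributions to Game Theory and Management.

**Kuniavsky, S. (2014)**: *Reserve Price in Search Models*, Munich Discussion Paper 2014-7.

**Petrikaite, V. (2016)**: *Collusion with Costly Consumer Search*, International Journal of Industrial Organization 44, 1-10.

**Stahl, D. (1989)**: *Oligopolistic Pricing with Sequential Consumer Search*, American Economic Review 79, 700-712.

**Varian, H. (1980)**: *A Model of Sales*, American Economic Review 70, 651-659.

**Weitzman, M. (1979)**: *Optimal Search for the Best Alternative*, Econometrica 47, 641-654.
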